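# How Precious Is a Call? The Exact Worth of ECP in Random-Search Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When a black-box function is expensive, an optimizer should extract more from a call than blind sampling does. For *Every Call is Precious* (ECP), the algorithm of Fourati et al. for Lipschitz functions with an unknown constant, the known guarantees are no better than those of pure random search (PRS). In this work, we ask how many PRS samples $n$ calls of ECP are worth, and we answer to first order. With growth factor $\tau=1+1/(nd)$ and rejection threshold $C$, ECP returns, with probability tending to one, the same value as PRS with

$$\exp\Big(1+\tfrac12+\dots+\tfrac1{\lfloor C\rfloor}\Big)\; n\ln n$$

samples. This holds under level-set conditions met by every Morse function with an interior maximum, and the constant does not depend on the function, the dimension, or the initial slope. A constant growth factor gains nothing over PRS, whereas slower growth gains a power of $n$. Finally, for a fixed initial slope, ECP is no-regret on all Lipschitz functions if and only if $n\ln\tau\to\infty$.

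## 1 Introduction

Global optimization seeks the maximum of a non-convex function that can only be accessed through costly evaluations. Its simplest method is PRS, which evaluates independent uniform points. PRS needs no assumptions and no tuning, so it provides a natural unit for measuring other methods.

ECP (Fourati et al., 2025a) also draws uniform proposals, but it evaluates only those that could maximize an $\varepsilon$-Lipschitz function given the data. The slope $\varepsilon$ starts at a small value. It is multiplied by $\tau>1$ after every call, and also whenever the number of rejections exceeds the count stored from the previous round by more than $C$. The second mechanism is called the *growth condition*.

The existing regret analysis uses only the first mechanism and recovers the worst-case rate of PRS. However, 28 of the 30 main benchmarks for ECP are run with $\tau=1+1/(nd)$. With this choice, all $n$ calls together raise the slope by a factor of at most $e^{1/d}$. Any larger increase comes from the growth condition, whose effect on the regret has not been quantified.

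We therefore ask: *how many random samples are $n$ calls of ECP worth?* For $\tau=1+1/(nd)$, the answer arises as follows. ECP spends almost none of its budget until $\varepsilon^d$ is close to $n$, which takes about $n\ln n$ increases. During that time it screens proposals, and after a negligible initial period it never discards an improvement. Its rejection counter behaves like a Markov chain with a discrete Dickman stationary law, and this law fixes the number of proposals screened per increase.

Our contributions are the following.

(1) We determine the number of proposals and the worth of the unmodified ECP algorithm, including the leading constant (Theorems 1 and 2). This yields the limit law of its regret on Morse functions (Corollary 1).

(2) We prove that, with $\tau=1+1/(nd)$, ECP is worth at least $Cn\ln n$ samples on every plateau-free Lipschitz function (Theorem 2). To our knowledge, this is the first proof that ECP is strictly faster than PRS.

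(3) We characterize the growth factors for which ECP is no-regret (Theorem 3). For a fixed initial slope, the speed-ups on Morse functions that are compatible with this property are exactly those of order $o(\ln n)$.

## 2 Related Works

The regret of PRS is an extreme-value statistic governed by the volumes of near-optimal sets (Zhigljavsky and Žilinskas, 2008; Han et al., 2023).

Malherbe and Vayatis (2017) introduced the acceptance rule used here. It appears in LIPO, for a known Lipschitz constant, and in AdaLIPO, for an estimated one. They showed that LIPO dominates PRS, and stated the rate $n^{-4/d}$, up to logarithms, for LIPO on quadratic peaks. Serré et al. (2024) bounded the rejection probability by writing the rejected set as a union of balls. We use both the domination idea and this description.

The closest work is that of Fourati et al. (2025a). Their Theorem 3 bounds the regret of ECP by the worst-case bound for PRS times $(i^\star)^{1/d}$, where $i^\star$ is the number of calls before the slope reaches the Lipschitz constant. ECPv2 (Fourati et al., 2025b) lowers the computational cost and retains this bound. Neither work proves a gain over PRS.

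Other methods partition the domain, such as SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019). They can be much faster on well-shaped peaks, and we do not claim that ECP is optimal among all algorithms.

Our proofs borrow three further tools:

- Counting calls layer by layer follows Bouttier et al. (2020) and Bachoc et al. (2021).
- Averaging through a Poisson equation is standard in stochastic approximation (Benveniste et al., 1990).
- The law in Lemma 5 and its Dickman limit are classical for random permutations (Arratia et al., 2003). The continuous form of our counter recursion occurs in Quickselect (Hwang and Tsai, 2002).

## 3 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $D$. Let $\mu$ be the uniform probability measure on $\mathcal X$, and put $\omega=\mathrm{vol}(B(0,1))/\mathrm{vol}(\mathcal X)$. The objective $f$ is $k$-Lipschitz for an unknown $k>0$ and has maximum $f^\star$. Write

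$$g=f^\star-f,\qquad v(\delta)=\mu\{g\le\delta\},\qquad \psi(\delta)=\sup_{y\in\mathbb R}\mu\{|f-y|\le\delta\}.$$

**Definition 1** (Level-Set Conditions). The function $f$ is *$\beta$-plateau-free*, for $\beta>0$, if $\psi(\delta)=O(\delta^\beta)$. It has *peak exponent* $\alpha$ if $v(\delta)=\delta^{\alpha d+o(1)}$ as $\delta\to0$.

A unique maximizer near which $g(x)\asymp\|x-x^\star\|^\kappa$ gives $\alpha=1/\kappa$. Thus $\alpha=1/2$ for a quadratic peak and $\alpha=1$ for a cone.

We run ECP and PRS on the same independent proposals $U_1,U_2,\ldots\sim\mu$. The regret $\mathcal R_{\rm ECP}(n)$ is the smallest value of $g$ among the first $n$ calls of ECP, and $\mathcal R_{\rm PRS}(m)=\min_{j\le m}g(U_j)$. ECP is *no-regret* if $\mathcal R_{\rm ECP}(n)\to0$ in probability for every Lipschitz $f$.

**Definition 2** (Worth). ECP is *worth exactly* $W_n$ samples on $f$ if

$$\mathbb P\big(\mathcal R_{\rm ECP}(n)=\mathcal R_{\rm PRS}(W_n)\big)\to1 .$$

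It is *worth at least* $W_n$ samples if this holds with $\le$ in place of $=$.

Throughout, $f$, $\mathcal X$ and $C>1$ are fixed and $n\to\infty$. The parameters $\tau$ and $\varepsilon_1$ may depend on $n$, with $\varepsilon_1$ bounded away from zero and $\varepsilon_1=n^{o(1)}$. The letter $K$ denotes constants independent of $n$, and "w.h.p." means with probability tending to one.

## 4 The ECP Algorithm

We restate Algorithm 1 of Fourati et al. (2025a), reading its counter update as described in their accompanying text. Let $c=\lfloor C\rfloor$. Given calls $x_1,\dots,x_t$ and a slope $\varepsilon$, a proposal $x$ is accepted if

$$\min_{i\le t}\big(f(x_i)+\varepsilon\|x-x_i\|\big)\ \ge\ \max_{i\le t}f(x_i).\tag{1}$$

> **ECP.** Call $f$ at $U_1$. Set $\varepsilon=\varepsilon_1$ and $h_1=1$. In round $t=1,2,\dots$:
>
> 1. Set the block length $b_t=h_t+c+1$.
> 2. Test proposals until one is accepted. Multiply $\varepsilon$ by $\tau$ just before testing the $b_t$-th, $2b_t$-th, … proposal of the round.
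> 3. Call $f$ at the accepted proposal and multiply $\varepsilon$ by $\tau$.
> 4. If the round used $G_t$ proposals, store $h_{t+1}=G_t \bmod b_t$.

For the analysis, we let the algorithm continue past its budget, and we index slopes by proposals. For $j\ge2$, let $\varepsilon_j$ be the slope used to test $U_j$. Let $M_j$ be the best value known at that time and $p_j$ the $\mu$-measure of the acceptance region. All three are determined by $U_1,\dots,U_{j-1}$. Let $N(j)$ be the number of calls among the first $j$ proposals, and let $T_n$ be the index of the $n$-th call.

We measure the growth factor through

$$L=\frac1{d\ln\tau},$$

the number of increases that multiply $\varepsilon^d$ by $e$. In particular, $\tau=1+1/(nd)$ gives $L\sim n$.

Let $\Gamma_j$ count the increases made before $U_j$ is tested, and let $Q_j$ count those made in step 2. Then

$$\varepsilon_j^d=\varepsilon_1^d\,e^{\Gamma_j/L},\qquad \Gamma_j=N(j-1)-1+Q_j,\qquad Q_j\le \frac{j}{c+1}.\tag{2}$$

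**Definition 3** (Hitting Times). Let $\sigma=\min\{j\ge2:\varepsilon_j\ge2k\}$ and, for $a>0$, let $\sigma_a=\min\{j\ge2:\varepsilon_j^d\ge n^a\}$.

At most one increase separates two consecutive tests. Hence

$$\Gamma_\sigma\le KL+1,\qquad \Gamma_{\sigma_a}=\big\lceil (a+o(1))L\ln n\big\rceil .\tag{3}$$

**Lemma 1** (Short Blocks). *For every $\lambda>0$, $\sup_t\mathbb E e^{\lambda h_t}$ is bounded by a constant depending only on $\lambda$ and $c$. Consequently, $\max_{t\le n^A}b_t=o_P(\ln n)$ for every fixed $A$. If $L\le n^{O(1)}$, then*

$$\sigma=o_P\big((L+1)\ln n\big),\qquad \sigma_a=o_P\big((L+1)\ln^2n\big).$$

It will therefore suffice to study the first $\bar m=\lceil L\ln^2n\rceil$ proposals when $L\ge1$. All proofs are in Appendix A.

## 5 Theoretical Analysis

We first study the acceptance region, then the rejection counter, and finally the regret. The exact results use the following assumption.

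**Assumption 1.** The function $f$ has peak exponent $\alpha\in(0,1)$, and $L=n^{s+o(1)}$ with $1\le s<1/(1-\alpha)$. Moreover, either $f$ is $\beta$-plateau-free with $s<1+\beta/d$, or $\varepsilon_1\ge2k$ for all large $n$.

Define

$$\theta=s-\frac{s-1}{\alpha},\qquad \theta_\beta=1-\frac{(s-1)d}{\beta},\qquad \Lambda=\exp\Big(\sum_{i=1}^c\frac1i\Big).$$

In the main case $s=1$, we have $\theta=\theta_\beta=1$. The assumption then holds for every plateau-free function with a peak exponent below one, whatever the initial slope.

### 5.1 Acceptance Region Analysis

The first lemma shows that the budget is nearly intact until the slope is polynomially large.

**Lemma 2** (Few Early Calls). *Let $L=n^{s+o(1)}$ with $s\ge1$. Suppose that either*

*(i) $f$ is $\beta$-plateau-free and $0<a<\theta_\beta$, or*

*(ii) Assumption 1 holds and $0<a<\theta$.*

*Then there is $\eta>0$ such that $N(\sigma_a)\le n^{1-\eta}$ w.h.p.*

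In the other direction, a neighborhood of the peak stays mostly acceptable.

**Lemma 3** (Acceptance Probability). *Under Assumption 1, for every $\eta>0$, w.h.p.*

$$p_j\ge n^{-\eta}\min\{1,\varepsilon_j^d/L\}^{\alpha}\qquad\text{for all }\sigma\le j\le\bar m .$$

The counter affects the slope, which affects the length of a round, which in turn affects the counter. We control this feedback by showing that the waiting time $w_j=1/p_j$ varies slowly.

**Lemma 4** (Slow Variation). *Under Assumption 1, there is $\eta>0$ such that w.h.p.*

$$w_\sigma+\sum_{\sigma\le j<\bar m}|w_{j+1}-w_j|\le Ln^{-\eta}.$$

### 5.2 Rejection Growth Analysis and Computational Complexity

When a round is long, the remainder $G_t\bmod b_t$ is nearly uniform. This suggests the Markov kernel $P$ that sends $h\in\{0,1,2,\dots\}$ to a uniform element of $\{0,\dots,h+c\}$.

**Lemma 5** (Ideal Counter). *Let $Z_1,\dots,Z_c$ be independent Poisson variables with means $1,\frac12,\dots,\frac1c$. The law $\pi$ of $\sum_i iZ_i$ is stationary for $P$, and the mean of $1/(h+c+1)$ under $\pi$ is $1/\Lambda$. Moreover, there is a function $\phi$ with $|\phi(h)|\le2(h+c)$ and*

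$$P\phi(h)-\phi(h)=\frac1\Lambda-\frac1{h+c+1}.\tag{4}$$

Thus $\Lambda$ is the harmonic mean of the stationary block length. The next result transfers this average to the actual algorithm.

**Proposition 1** (Rejection Clock). *Under Assumption 1, uniformly over $2\le m\le\bar m$,*

$$|m-\Lambda Q_m|\le o_P(L\ln n)+K\sum_{t\le N(m)}b_t^2,$$

*where $K$ depends only on $c$.*

**Theorem 1** (Number of Proposals).

*(a) If $L=O(n/\ln^2n)$, then $T_n=(1+o_P(1))\,n$ for every Lipschitz $f$.*

*(b) If $f$ is $\beta$-plateau-free and $L=n^{s+o(1)}$ with $1\le s<1+\beta/d$, then*

$$T_n\ge(1-o_P(1))\big(n+(c+1)\,\theta_\beta L\ln n\big).$$

*(c) Under Assumption 1,*

$$T_n=(1+o_P(1))\big(n+\Lambda\,\theta L\ln n\big).$$

**Remark 1.** For $\tau=1+1/(nd)$, Theorem 1 of Fourati et al. (2025a) bounds the number of proposals by $O(Cn^3\ln n)$. Under Assumption 1, the true number is asymptotic to $\Lambda n\ln n$.

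### 5.3 Regret Analysis

Once the slope exceeds $k$, a rejected proposal could not have improved on the best known value. Screened proposals are then as useful as evaluated ones, which gives our main result.

**Theorem 2** (Worth of ECP). *In the three cases of Theorem 1, ECP is worth, respectively,*

*(a) exactly $n$ samples;*

*(b) at least $n+(c+1)\,\theta_\beta L\ln n$ samples;*

*(c) exactly $n+\Lambda\,\theta L\ln n$ samples.*

As $C\to\infty$, we have $\Lambda\sim e^\gamma C\approx1.78\,C$, where $\gamma$ is Euler's constant.

**Corollary 1** (Limit Law). *Let $f$ be smooth near $\mathcal X$, with non-degenerate critical points and a unique global maximizer $x^\star$, which is interior. Then, for every $y>0$,*

$$\mathbb P\big(W_n^{2/d}\,\mathcal R_{\rm ECP}(n)>y\big)\to\exp\Big(-\frac{\omega\,(2y)^{d/2}}{\sqrt{\det(-\nabla^2f(x^\star))}}\Big)$$

*for each of the following tunings.*

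| Growth factor $\tau$ | Initial slope $\varepsilon_1$ | $W_n$ |
|---|---|---|
| $\max\{1+\frac1{nd},\tau_0\}$, with $\tau_0>1$ fixed | any constant | $n$ |
| $1+\frac1{nd}$ | any constant | $\Lambda\, n\ln n$ |
| $1+\frac1{n^sd}$, with $1<s<1+\frac1{\max\{d,2\}}$ | any constant | $\Lambda(2-s)\,n^s\ln n$ |
| $1+\frac1{n^sd}$, with $1<s<2$ | $\ln n$ | $\Lambda(2-s)\,n^s\ln n$ |

The first row contains the published default, $\tau_0=1.001$, whose limit law is that of PRS. The last row approaches the rate $n^{-4/d}$ of LIPO without using $k$.

Slow growth has a price on functions with plateaus.

**Theorem 3** (No-Regret Criterion). *For fixed $\varepsilon_1$ and $C$, ECP is no-regret if and only if $L=o(n)$, that is, $n\ln\tau\to\infty$.*

**Remark 2.** Fix $\varepsilon_1$ and let $f$ be as in Corollary 1. Parts (a) and (c) of Theorem 2, applied along subsequences, give the worth $n+\Lambda L\ln n$ whenever $L=O(n)$. By Theorem 3, no-regret tunings therefore achieve every speed-up $W_n/n\ge1$ that is $o(\ln n)$, and no other. The choice $\tau=1+1/(nd)$ lies just outside this range.

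## 6 Discussion

ECP was motivated by the phase in which the slope is below $k$, where the acceptance region lies inside the set of potential maximizers. Asymptotically, its advantage comes from the later phase. By Lemma 1 and Theorem 1, only a vanishing fraction of the proposals is tested before the slope reaches $2k$. This also explains why neither $k$ nor $\varepsilon_1$ appears in the worth.

Our results hold for a fixed function as $n\to\infty$. We report no experiments, and we do not claim that the formulas predict the gains at $n=50$ and $C=1000$. We also leave two cases unresolved. For conical peaks ($\alpha=1$), we prove the lower bound in Theorem 2(b) but no exact constant. For a small fixed $\varepsilon_1$, we do not know how far the condition $s<1+\beta/d$ can be relaxed.

## 7 Conclusion

We measured ECP in units of random search. With growth factor $1+1/(nd)$, each call is worth $\Lambda\ln n$ samples on a broad class of functions, where $\Lambda$ is determined by the rejection counter alone. A constant growth factor removes this gain, while slower growth makes it polynomial.

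## Appendix A: Missing Proofs

### A.1 Preliminaries

Every ball of radius $r$ has measure at most $\omega r^d$. By convexity, $\mu(B(x,r))\ge(r/D)^d$ for $x\in\mathcal X$ and $r\le D$. Also $g\le kD$, and $v(\delta)\ge(\delta/(kD))^d$ for $\delta\le kD$.

By (1), $U_j$ is rejected exactly when it lies in the open ball of radius $(M_j-f(x_i))/\varepsilon_j$ around some earlier call $x_i$. These balls shrink to points as the slope grows, so every round ends almost surely.

If $\varepsilon_j\ge k$ and $f(U_j)\ge M_j$, then $U_j$ is accepted, because $f(x_i)+\varepsilon_j\|U_j-x_i\|\ge f(U_j)$ for every $i$. Therefore

$$M_{j+1}\ge\max_{\sigma\le i\le j}f(U_i)\qquad(j\ge\sigma).\tag{5}$$

The event $\{\sigma=j\}$ is determined by $U_1,\dots,U_{j-1}$. Hence $U_\sigma,U_{\sigma+1},\dots$ are independent with law $\mu$.

**Lemma 6** (Layer Packing). *Let $f$ have peak exponent $\alpha<1$, and let $0<\alpha'<\alpha$. For all $\bar\varepsilon\ge2k$ and $\delta>0$, the expected number of calls $U_j$ with $j\ge\sigma$, $\varepsilon_j\le\bar\varepsilon$ and $g(U_j)>\delta$ is at most $K\bar\varepsilon^{\,d}\delta^{-(1-\alpha')d}$.*

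*Proof.* First count the calls in one layer $\{\delta<g\le2\delta\}$, with $\delta<kD$. Let $J$ be the first $j\ge\sigma$ with $g(U_j)\le\delta/2$. The expected number of proposals in the layer between $\sigma$ and $J$ is at most

$$v(2\delta)/v(\delta/2)\le v(2\delta)(2kD/\delta)^d.$$

After $J$, (5) gives $M_j\ge f^\star-\delta/2$. By (1), the counted calls in the layer are then more than $\delta/(2\bar\varepsilon)$ apart. The balls of radius $\delta/(4\bar\varepsilon)$ around them are disjoint and meet $\mathcal X$ inside $\{g\le3\delta\}$. There are thus at most $v(3\delta)(4D\bar\varepsilon/\delta)^d$ such calls.

Finally, $v(\delta)\le K\delta^{\alpha'd}$ for all $\delta>0$. Summing over the layers at $\delta,2\delta,4\delta,\dots$ proves the claim. $\square$

### A.2 Proof of Lemma 1

Condition on the history before round $t$ and on $q=\lfloor G_t/b_t\rfloor$. The slope is constant over the positions in the round with quotient $q$. Hence $h_{t+1}$ has non-increasing probabilities on $\{0,\dots,b_t-1\}$ if $q\ge1$, and on $\{1,\dots,b_t-1\}$ if $q=0$. In both cases it is stochastically dominated by a uniform element of $\{1,\dots,h_t+c\}$. Therefore

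$$\mathbb E\big[e^{\lambda h_{t+1}}\mid h_t\big]\le\frac{e^{\lambda(h_t+c)}}{(h_t+c)(1-e^{-\lambda})}\le\tfrac12e^{\lambda h_t}+K_{\lambda,c}.$$

Induction gives the moment bound. It follows that $\mathbb P(\max_{t\le n^A}h_t>\eta\ln n)\le Kn^{A-\lambda\eta}$, which tends to zero for large $\lambda$.

The proposals $U_2,\dots,U_j$ split into at most $\Gamma_j+1$ runs of constant slope. Each run lies in a round $t\le\Gamma_j+1$ and has length at most $b_t$. Thus

$$j\le1+(\Gamma_j+1)\max_{t\le\Gamma_j+1}b_t,$$

and (3) gives the bounds on $\sigma$ and $\sigma_a$. $\square$

### A.3 Proof of Lemma 2

By Lemma 1, $\sigma_a\le\bar m$ w.h.p. By Markov's inequality, it suffices to bound the expected number of calls with $2\le j\le\bar m$ and $\varepsilon_j<\bar\varepsilon:=n^{a/d}$.

**(i)** For $\delta>0$, split these calls into three types.

- Calls with $|f(U_j)-M_j|\le\delta$ number at most $\bar m\psi(\delta)$ in expectation, since $M_j$ is independent of $U_j$.
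- Each call with $f(U_j)>M_j+\delta$ raises the best value by more than $\delta$. There are at most $kD/\delta$ of them.
- A call with $f(U_j)<M_j-\delta$ keeps all later counted calls at distance at least $\delta/\bar\varepsilon$. There are at most $(1+2D\bar\varepsilon/\delta)^d$ of them.

Take $\delta=n^{-y}$ with $(s-1)/\beta<y<(1-a)/d$, which is possible because $a<\theta_\beta$. The total is at most $n^{s-\beta y+o(1)}+Kn^y+Kn^{a+dy}$, and all three exponents are below one.

**(ii)** If $\varepsilon_1\ge2k$, then $\sigma=2$. Otherwise, part (i) with a small value of $a$ bounds the calls before $\sigma$.

For the calls from $\sigma$ on, take $\delta^d=n^a/L$, which tends to zero. By Lemma 6, their expected number is at most

$$\bar m\,v(\delta)+Kn^a\delta^{-(1-\alpha')d}\le n^{\alpha'a+(1-\alpha')s+o(1)}.$$

The condition $a<\theta$ means that $\alpha a+(1-\alpha)s<1$. So the exponent is below one when $\alpha'$ is close to $\alpha$. $\square$

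### A.4 Proof of Lemma 3

For $\varepsilon\ge2k$, let

$$S(\varepsilon)=\{x\in\mathcal X:\ \|x-U_i\|\ge g(U_i)/\varepsilon\ \text{ for all } i\le\bar m\}.$$

This set lies in the acceptance region of every proposal $j\le\bar m$ with $\varepsilon_j\ge\varepsilon$.

Put $\delta^d=\varepsilon^d/(L\ln^4n)$, and fix $x$ with $g(x)\le\delta$. If $\|x-U_i\|<g(U_i)/\varepsilon$, then $g(U_i)\le\delta+g(U_i)/2$, and so $\|x-U_i\|<2\delta/\varepsilon$. Hence

$$\mathbb P\big(x\notin S(\varepsilon)\big)\le\bar m\,\omega(2\delta/\varepsilon)^d\le K/\ln^2n.$$

By Fubini's theorem and Markov's inequality, $\mu(S(\varepsilon))\ge v(\delta)/2$ except with probability $K/\ln^2n$. W.h.p., this holds simultaneously for the $O(\ln n)$ slopes $\varepsilon=2^ik$ with $i\ge1$ and $\varepsilon^d\le L$.

For these slopes, $n^{-s-1}\le\delta^d\le\ln^{-4}n$ when $n$ is large. Thus $v(\delta)=(\varepsilon^d/L)^\alpha n^{o(1)}$ uniformly. For each $j$, use the largest such slope not exceeding $\varepsilon_j$. $\square$

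### A.5 Proof of Lemma 4

Since $\alpha(2-\alpha)<1$, we can fix $\alpha'\in(0,\alpha)$ and $\eta>0$ with

$$s\alpha(2-\alpha')+4\eta<s.\tag{6}$$

Work on the event of Lemma 3 for this $\eta$. There, $w_j\le Kn^\eta L^\alpha$ for $\sigma\le j\le\bar m$.

Let $\xi_j$ be the indicator that $U_j$ is accepted, and put $\rho^d=n^{-2\eta}L^{-\alpha}$. Raising the slope only enlarges the acceptance region, so $w_{j+1}>w_j$ requires $\xi_j=1$. We bound the total increase of $w$ over $\sigma\le j<\bar m$ for three types of calls.

*Records: $f(U_j)>M_j$.* By (5), these are strict records of an i.i.d. sequence. Their expected number is at most $1+\ln\bar m$, so they contribute $O_P(n^\eta L^\alpha\ln n)$.

*Non-records with $g(U_j)\le\varepsilon_j\rho$.* Such a call removes at most one ball of radius $\rho$ from the acceptance region. That ball has measure at most $\omega\rho^d\le Kn^{-\eta}p_j$, so $w_{j+1}-w_j\le Kn^{-\eta}w_j$. Since $\mathbb E[\xi_jw_j]\le1$, these calls contribute $O_P(n^{-\eta}\bar m)$.

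*Non-records with $g(U_j)>\varepsilon_j\rho$.* Group them according to $\varepsilon_j\in[\varepsilon,2\varepsilon)$, where $\varepsilon=2^ik$ and $i\ge1$. A group is empty unless $\varepsilon\rho<kD$. So there are $O(\ln n)$ groups, and each has $\varepsilon^d\le L$ by (6).

By Lemma 6, the expected size of a group is at most $K\varepsilon^{\alpha'd}\rho^{-(1-\alpha')d}$. Each member contributes at most $w_{j+1}\le n^\eta(L/\varepsilon^d)^\alpha$. As $\varepsilon\ge2k$ and $\alpha'<\alpha$, all the groups together contribute

$$O_P\big(n^{3\eta}L^{\alpha(2-\alpha')}\ln n\big).$$

By (6), the total increase is $O_P(Ln^{-\eta}\ln^2n)$. The total variation is at most twice the total increase plus $w_\sigma$. The lemma follows with $\eta/2$ in place of $\eta$. $\square$

### A.6 Proof of Lemma 5

The generating function of $\pi$ is $F(z)=\exp\sum_{i=1}^c(z^i-1)/i$. It satisfies $(1-z)F'(z)=(1-z^c)F(z)$, and hence $\frac{d}{dz}[(1-z)F(z)]=-z^cF(z)$. For $0\le z<1$, the generating function of $\pi P$ is therefore

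$$\mathbb E_\pi\Big[\frac{1-z^{h+c+1}}{(h+c+1)(1-z)}\Big]=\frac1{1-z}\int_z^1y^cF(y)\,dy=F(z).$$

So $\pi$ is stationary. Let $\chi(h)=1/(h+c+1)$. Setting $z=0$ gives $\mathbb E_\pi\chi=F(0)=1/\Lambda$.

Realize a step of $P$ as $h\mapsto\lfloor V(h+c+1)\rfloor$, with $V$ uniform on $[0,1)$. This map is non-decreasing in $h$ and has mean $(h+c)/2$. Two chains driven by the same variables $V$ thus halve their expected distance at each step. Since $\chi$ is 1-Lipschitz and $\pi$ has mean $c$,

$$|P^i\chi(h)-1/\Lambda|\le2^{-i}(h+c).$$

The function $\phi=\sum_{i\ge0}(P^i\chi-1/\Lambda)$ has the required properties. $\square$

### A.7 Proof of Proposition 1

If $U_j$ belongs to round $t$, let $\tilde h_j=h_t$, and let $\ell_j$ be its position in the round modulo $b_t$. Then $Q_m=\sum_{j=2}^m\mathbf 1\{\ell_j=0\}$.

Put $Y_j=\phi(\ell_j)-\phi(\tilde h_j)$, which is determined by $U_1,\dots,U_{j-1}$. An acceptance sets $\tilde h_{j+1}=\ell_j$, while a rejection leaves $\tilde h$ unchanged. With $\xi_j$ the acceptance indicator, this says that $\phi(\tilde h_{j+1})-\phi(\tilde h_j)=\xi_jY_j$.

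Take $\eta$ from Lemma 4. By Lemmas 1 and 4, w.h.p. the conclusion of Lemma 4 holds and $b_t\le\ln n$ for all $t\le\bar m$. On this event, every value of $\phi$ that occurs is at most $K\ln n$ in absolute value, and for $\sigma\le m\le\bar m$,

$$\sum_{j=\sigma}^mY_j=\sum_{j=\sigma}^mw_j\big(\phi(\tilde h_{j+1})-\phi(\tilde h_j)\big)+\sum_{j=\sigma}^m(1-w_j\xi_j)Y_j .$$

Summation by parts bounds the first sum on the right by $KLn^{-\eta}\ln n$ in absolute value.

In the second sum, multiply each term by the predictable indicator of $\{j\ge\sigma,\ w_j\le Ln^{-\eta},\ |Y_j|\le2K\ln n\}$. This changes nothing on our event. The result is a martingale, since $\xi_j$ has conditional mean $1/w_j$. The conditional variance of $1-w_j\xi_j$ is at most $w_j$, so the total variance is at most $K\bar mLn^{-\eta}\ln^2n=o(L^2)$. Doob's inequality now gives

$$\max_{\sigma\le m\le\bar m}\Big|\sum_{j=\sigma}^mY_j\Big|=o_P(L).\tag{7}$$

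Next, consider the quantity $Y_j-1/\Lambda+\mathbf 1\{\ell_j=0\}$. Over any $b_t$ consecutive proposals of round $t$, the position $\ell_j$ takes each residue once. By (4), the quantity sums over these proposals to

$$b_t\big(P\phi(h_t)-\phi(h_t)\big)-b_t/\Lambda+1=0 .$$

Each term is at most $Kb_t$ in absolute value, so any interval within round $t$ contributes at most $Kb_t^2$. Summing over $\sigma\le j\le m$ and using (7) gives

$$\Big|\sum_{j=\sigma}^m\big(\mathbf 1\{\ell_j=0\}-1/\Lambda\big)\Big|\le o_P(L)+K\sum_{t\le N(m)}b_t^2 .$$

The indices below $\sigma$ contribute $O(\sigma)=o_P(L\ln n)$ by Lemma 1. $\square$

### A.8 Proof of Theorem 1

Let $a>1$. For $\sigma_a\le j\le T_n$, the rejected set lies in at most $n$ balls of radius $kDn^{-a/d}$, so $1-p_j\le Kn^{1-a}$. The expected number of rejections in this period is thus $o(n)$, and

$$T_n\le\sigma_a+n+o_P(n)\qquad(a>1).\tag{8}$$

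**(a)** Lemma 1 gives $\sigma_2=o_P(n)$. Apply (8) and $T_n\ge n$.

**(b)** Let $0<a<\theta_\beta$. By Lemma 2, (2) and (3),

$$Q_{\sigma_a}=(a+o_P(1))L\ln n,\qquad T_n\ge\sigma_a+(1-o_P(1))\,n.\tag{9}$$

Since $\sigma_a\ge(c+1)Q_{\sigma_a}$, letting $a\uparrow\theta_\beta$ proves the claim.

**(c), lower bound.** Let $0<a<\theta$. Lemma 2 again gives (9). Together with Lemma 1, it also gives $\sum_{t\le N(\sigma_a)}b_t^2=o_P(L)$. Proposition 1 then yields $\sigma_a=(\Lambda a+o_P(1))L\ln n$. Let $a\uparrow\theta$.

**(c), upper bound.** Fix a small $\eta>0$ and put $a=\theta+\eta$. By (2), (3), and (9) at $\theta-\eta$, w.h.p.

$$N(\sigma_a)\le\Gamma_{\sigma_a}-Q_{\sigma_{\theta-\eta}}+2\le3\eta L\ln n .$$

By Lemma 1 and Markov's inequality, $\sum_{t\le3\eta L\ln n}b_t^2\le\sqrt\eta\,L\ln n$ except with probability $K\sqrt\eta$. Here and in (10), $K$ depends only on $c$. Since $Q_{\sigma_a}\le\Gamma_{\sigma_a}$, Proposition 1 gives

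$$\sigma_a\le(\Lambda\theta+K\sqrt\eta)L\ln n\tag{10}$$

with probability at least $1-K\sqrt\eta-o(1)$.

If $s=1$, then $a>1$ and (8) applies. If $s>1$, take $\eta$ so small that $a<s$. Because $\alpha(\theta-s)=1-s$, Lemma 3 gives, w.h.p.,

$$p_j\ge n^{-\alpha\eta/2}(n^a/L)^\alpha\ge2n/L\qquad(\sigma_a\le j\le\bar m).$$

Also $\sigma_a+\lceil L\rceil\le\bar m$ w.h.p. As long as $p_j\ge2n/L$, the acceptances dominate independent trials with that success probability. So the $\lceil L\rceil$ proposals starting at $\sigma_a$ contain $n$ calls w.h.p., and $T_n\le\sigma_a+\lceil L\rceil$.

In both cases, use (10) and let $\eta\downarrow0$. $\square$

### A.9 Proof of Theorem 2

Let $W_n$ be the claimed worth, or any sequence asymptotic to it, and fix $\eta\in(0,1/2)$. Break ties between values using independent uniform labels. The best of the first $m$ proposals then has a uniformly distributed index.

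By Lemma 1 and Theorem 1, w.h.p. $\sigma\le\eta W_n$ and $T_n\ge(1-\eta)W_n$. With probability $1-2\eta-o(1)$, the best of the first $W_n$ proposals has its index in $[\eta W_n,(1-\eta)W_n]$. When all these events hold, (5) gives $\mathcal R_{\rm ECP}(n)\le\mathcal R_{\rm PRS}(W_n)$.

In cases (a) and (c), we also have $T_n\le(1+\eta)W_n$ w.h.p. Then $\mathcal R_{\rm ECP}(n)\ge\mathcal R_{\rm PRS}((1+\eta)W_n)$, and the right side equals $\mathcal R_{\rm PRS}(W_n)$ with probability at least $1-\eta-o(1)$. Let $\eta\downarrow0$. $\square$

### A.10 Proof of Corollary 1

By Taylor's formula,

$$v(\delta)\sim\frac{\omega(2\delta)^{d/2}}{\sqrt{\det(-\nabla^2f(x^\star))}},$$

so $\alpha=1/2$ and $\theta=2-s$.

By the Morse lemma, finitely many bounded charts cover $\mathcal X$, in each of which $f$ is either a coordinate or a constant plus $\sum_i\pm u_i^2$. In a bounded region, the set $\{|u_1^2-y|\le\delta\}\subset\mathbb R$ has length $O(\sqrt\delta)$. Likewise, $\{|u_1^2\pm u_2^2-y|\le\delta\}\subset\mathbb R^2$ has area $O(\delta\ln(1/\delta))$. Both bounds are uniform in $y$. By Fubini's theorem, $f$ is $\beta$-plateau-free for every $\beta<\min\{1,d/2\}$.

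Theorem 2 therefore gives the worths in the table. It remains to use $\mathbb P(\mathcal R_{\rm PRS}(m)>\delta)=(1-v(\delta))^{\lfloor m\rfloor}$. $\square$

### A.11 Proof of Theorem 3

Suppose that $L=o(n)$. By (2) and (3), $N(\sigma)\le KL+3\le n/2$ for large $n$, so $T_n\ge\sigma+n/2$. By (5), the regret is at most that of $n/2$ independent uniform points, which tends to zero in probability.

Conversely, suppose that $L\ge\nu n$ along a subsequence, for some $\nu>0$. Choose a ball $B=B(z,r)\subset\mathcal X$ with $\mu(B)\le1/2$, and run ECP on

$$f_0(x)=-\varepsilon_1\,(r-\|x-z\|)_+ .$$

A call outside $B$ excludes nothing. A call $x\in B$ excludes a ball of radius at most $r-\|x-z\|$, which lies in $B$. Hence every proposal outside $B$ is accepted, and $T_n\le3n$ w.h.p. On that event, (2) shows that all slopes used are at most $\bar\varepsilon=\varepsilon_1e^{3/(\nu d)}$.

Put $r'=r\varepsilon_1/(5\bar\varepsilon)$. Let $E$ be the event that $r'/2<\|U_1-z\|<r'$ and $U_2\notin B$. Its probability is a positive constant. On $E\cap\{T_n\le3n\}$, the best value is $0$ after the second call. From then on, $U_1$ excludes a ball of radius at least $\varepsilon_1(r-r')/\bar\varepsilon\ge4r'$. So none of the first $n$ calls lies in $B(z,r'/2)$.

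Let $f$ be a Lipschitz function that equals $f_0$ outside $B(z,r'/2)$ and has $f(z)=1$. On the same event, the runs on $f$ and $f_0$ coincide up to the $n$-th call. Along the subsequence, the regret on $f$ is therefore at least $1$ with probability at least $\mathbb P(E)-o(1)$. $\square$
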